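\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for (stochastic) alternating gradient descent ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\c{t} and B\"ohm showed that, for weakly convex-concave minimax problems, alternating proximal gradient descent ascent finds an $\epsilon$-stationary point of the max function with $\mathcal O(\epsilon^{-6})$ exact or $\mathcal O(\epsilon^{-8})$ stochastic gradients. Their proof, like that of Lin, Jin and Jordan for simultaneous updates, estimates how far the maximizing player lags behind a best response. We give a proof that needs no such estimate. As in the textbook convex-concave analysis, we add the one-step inequalities of the two players at a saddle point, here the saddle point of the problem that defines the Moreau envelope. The same argument allows larger steps, which improve the two bounds to $\mathcal O(\epsilon^{-5})$ and $\mathcal O(\epsilon^{-7})$.
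\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation*}
  \min_{x\in\R^d}\max_{y\in\R^n}\ \big\{\Psi(x,y):=f(x)+\Phi(x,y)-h(y)\big\},
\end{equation*}
where $\Phi$ is real-valued, $\rho$-weakly convex in $x$ and concave in $y$, and $f,h$ are proper, convex and lower semicontinuous (l.s.c.). \emph{Alternating gradient descent ascent} (GDA) takes a proximal subgradient step in $x$ and then, at the new $x$, a proximal gradient step in $y$. The main theorem of Bo\c{t} and B\"ohm~\cite[Theorem~3.2]{bb} bounds the complexity of the stochastic method by $\mathcal O(\epsilon^{-8})$. Its deterministic companion~\cite[Theorem~3.1]{bb} gives $\mathcal O(\epsilon^{-6})$.

For convex-concave problems the analysis of GDA is brief. One writes an inequality for each player, adds the two at a saddle point, and telescopes. The existing nonconvex proofs instead treat GDA as an inexact subgradient method, and most of their work goes into bounding the inexactness. This note shows that the convex-concave argument suffices.

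\paragraph{Optimality}
As in~\cite{bb}, progress is measured through the max function and its regularized version,
\begin{equation*}
  \phi(x):=\max_{y}\,\{\Phi(x,y)-h(y)\},\qquad \psi:=f+\phi .
\end{equation*}
A point is $\epsilon$-stationary if the gradient of the Moreau envelope of $\psi$ has norm at most $\epsilon$ there.

\paragraph{Contributions}
We compare the iterates that follow $x_m$ with a saddle point of the convex-concave function $\Psi(x,y)+\rho\norm{x-x_m}^2$. When the two one-step inequalities are added, the value $\Psi(x_k,y_k)$ cancels, and so does the error due to weak convexity. The price of nonconvexity is the single term $\rho\norm{x_k-x_m}^2$.

The proof treats exact and stochastic gradients together. It uses no bound on the gap $\psi(x_k)-\Psi(x_k,y_k)$, no Danskin theorem and no subdifferential calculus for $\psi$. It recovers both theorems of~\cite{bb} with their own step sizes (Corollary~\ref{cor:bb}). It also removes the Lipschitz assumption on $f$ and gains a factor $\epsilon$ in both rates, see Table~\ref{tab:rates}.

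\begin{table}[ht]
  \centering
  \caption{Gradient complexity of unmodified GDA for nonconvex-concave problems.}
  \label{tab:rates}
  \begin{tabular}{lccc}
    \hline
    & updates & deterministic & stochastic\\
    \hline
    Lin, Jin, Jordan~\cite{ljj20,ljj25} & simultaneous & $\mathcal O(\epsilon^{-6})$ & $\mathcal O(\epsilon^{-8})$\\
    Bo\c{t}, B\"ohm~\cite{bb} & alternating & $\mathcal O(\epsilon^{-6})$ & $\mathcal O(\epsilon^{-8})$\\
    Theorem~\ref{thm:main} & alternating & $\mathcal O(\epsilon^{-5})$ & $\mathcal O(\epsilon^{-7})$\\
    \hline
  \end{tabular}
\end{table}

\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:concave} contains the new proof. Section~\ref{sec:strong} is independent of Section~\ref{sec:concave}. It proves the two remaining theorems of~\cite{bb}, on strongly concave problems, by a condensed form of the known argument.

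\subsection{Related literature}

\paragraph{Convex-concave}
Adding the inequalities of the two players is classical. See Nedi\'c and Ozdaglar~\cite{no} and, for stochastic gradients, Nemirovski et al.~\cite{njls}.

\paragraph{Nonconvex-concave with inner loops}
Rafique et al.~\cite{rafique} and Thekumparampil et al.~\cite{tjno} add a quadratic in $x$ and solve the resulting convex-concave problems in an inner loop. We use the same auxiliary problem, but only in the analysis.

\paragraph{Nonconvex-concave with single loop}
The closest works are~\cite{bb} and the papers of Lin, Jin and Jordan~\cite{ljj20,ljj25}. The second of the latter streamlines the first and is the simplest earlier treatment we know. All three follow the maximizing player on a slowly changing concave problem. From~\cite{ljj20} we keep the device of freezing a comparison point over a block of iterations. The use of the Moreau envelope as a potential is due to Davis and Drusvyatskiy~\cite{dd}. Solutions of the auxiliary problem also enter the analyses of Smoothed GDA~\cite{zxsl} and of the method of Hu et al.~\cite{hu}. Both of those algorithms carry an extra proximal center and include the quadratic in their updates.

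\paragraph{Others}
The $\Omega(\epsilon^{-6})$ bound for GDA in~\cite{mdlm}, see also~\cite[Table~1]{lnpz}, concerns the step sizes of~\cite{ljj20}, whose descent step has order $\epsilon^4$. It does not conflict with our deterministic rate, which uses a step of order $\epsilon^3$. For general zero-respecting methods, Wu, Gu and Yang~\cite{wgy} prove the lower bounds $\Omega(\epsilon^{-3})$ (deterministic) and $\Omega(\epsilon^{-6})$ (stochastic). Inner loop methods~\cite{tjno,rafique} have better rates than those in Table~\ref{tab:rates}, but for unmodified GDA we know of no earlier bound matching its last row.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\psi$ is assumed to be bounded below, and $\Delta^*:=\psi(x_0)-\inf\psi$. The constants $L_{\nabla\Phi}$ and $D_h$ of~\cite{bb} are written $\ell$ and $D$. Iteration counts are positive integers, and a step size bound with zero denominator is void.

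\subsection{Weak convexity}

A function $\theta$ is \emph{$\rho$-weakly convex} if $\theta+\frac\rho2\norm{\cdot}^2$ is convex. Its subgradients $g\in\partial\theta(x)$ then satisfy
\begin{equation}\label{eq:weak}
  \theta(x)-\theta(u)\le\ip{g}{x-u}+\tfrac\rho2\norm{x-u}^2\qquad\text{for all }u,
\end{equation}
and $\norm g\le L$ if $\theta$ is $L$-Lipschitz on $\R^d$.

Let $\psi$ be proper, l.s.c.\ and $\rho$-weakly convex, and fix $\lambda:=1/(2\rho)$. The \emph{Moreau envelope} of $\psi$ is
\begin{equation*}
  \psi_\lambda(x):=\min_u\,\{\psi(u)+\rho\norm{u-x}^2\}.
\end{equation*}
The minimizer $\hat x$ is unique and $\nabla\psi_\lambda(x)=2\rho(x-\hat x)$, see~\cite[Lemma~2.2]{dd}. Directly from the definition, for all $x,x'$,
\begin{gather}
  \rho\norm{x-\hat x}^2-\rho\norm{x'-\hat x}^2\le\psi_\lambda(x)-\psi_\lambda(x'),\label{eq:envelope}\\
  \inf\psi+\tfrac1{4\rho}\norm{\nabla\psi_\lambda(x)}^2\le\psi_\lambda(x)\le\psi(x).\label{eq:sandwich}
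\end{gather}

\subsection{The algorithm}

\begin{algo}[proximal alternating GDA]\label{alg}
  Given $x_0\in\dom f$, $y_0\in\dom h$ and $\eta_x,\eta_y>0$, set for $k\ge0$
  \begin{equation*}
    x_{k+1}=\prox_{\eta_xf}(x_k-\eta_xg_k),\qquad
    y_{k+1}=\prox_{\eta_yh}(y_k+\eta_yv_k),
  \end{equation*}
  where $g_k$ and $v_k$ are the gradient estimates of Assumption~\ref{ass:oracle}.
\end{algo}

For a proper, convex and l.s.c.\ function $r$, the point $p=\prox_{\eta r}(a-\eta g)$ minimizes the $\frac1\eta$-strongly convex function $r+\ip g\cdot+\frac1{2\eta}\norm{\cdot-a}^2$. Hence, for all $w\in\dom r$,
\begin{equation}\label{eq:prox}
  r(p)-r(w)+\ip{g}{p-w}\le\frac{\norm{a-w}^2-\norm{p-w}^2-\norm{p-a}^2}{2\eta}.
\end{equation}

\subsection{The stochastic setting}

\begin{assumption}\label{ass:oracle}
  Conditionally on everything computed before it, $g_k$ has mean $\bar g_k\in\partial[\Phi(\cdot,y_k)](x_k)$. In the same sense $v_k$ has mean $\nabla_y\Phi(x_{k+1},y_k)$. Both conditional variances are at most $\sigma^2$.
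\end{assumption}

Exact gradients are the case $\sigma=0$. We write $\E_m$ for the expectation given the run up to and including the computation of $x_m$, that is, before $v_{m-1}$ is drawn.

\section{Nonconvex-concave objective}
\label{sec:concave}

\subsection{Assumptions}

\begin{assumption}\label{ass:concave}
  There are positive constants $\ell,\rho,L,D$ such that
  \begin{enumerate}
    \item[(i)] for every $x$, the function $\Phi(x,\cdot)$ is concave with $\ell$-Lipschitz gradient;
    \item[(ii)] for every $y\in\dom h$, the function $\Phi(\cdot,y)$ is $\rho$-weakly convex and $L$-Lipschitz;
    \item[(iii)] $\dom h$ has diameter at most $D$.
  \end{enumerate}
\end{assumption}

These hypotheses are all made in~\cite[Section~3]{bb}, which in addition restricts $f$. Put $G:=\sqrt{L^2+\sigma^2}$, so that the conditional second moment of $g_k$ is at most $G^2$.

\subsection{Properties of the max function}

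The maximum defining $\phi$ is attained, since $\Phi(x,\cdot)-h$ is upper semicontinuous with bounded domain. As a finite supremum of $L$-Lipschitz, $\rho$-weakly convex functions, $\phi$ has both properties. Thus $\psi$ is proper, l.s.c.\ and $\rho$-weakly convex.

The only other fact we need is that the problem defining $\psi_\lambda$ has a saddle point. This is a case of the minimax theorem. We include the classical proof, cf.~\cite[Chapter~VI]{et}.

\begin{proposition}[Saddle point]\label{prop:saddle}
  For every $a\in\R^d$ there is $z\in\dom h$ such that
  \begin{equation}\label{eq:saddle}
    \Psi(x,z)-\psi(\hat a)\ge\rho\norm{a-\hat a}^2+\tfrac\rho2\norm{x-\hat a}^2-\rho\norm{x-a}^2\qquad\text{for all }x.
  \end{equation}
\end{proposition}

\begin{proof}
  For $y\in\dom h$, the function $F(x,y):=\Psi(x,y)+\rho\norm{x-a}^2$ is l.s.c.\ and $\rho$-strongly convex in $x$. The function $\omega(y):=\inf_{x\in\dom f}F(x,y)$ is upper semicontinuous, finite on the bounded set $\dom h$ and $-\infty$ elsewhere, so it has a maximizer $z$. If $u$ minimizes $F(\cdot,z)$, then
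  \begin{equation}\label{eq:growth}
    F(x,z)\ge\omega(z)+\tfrac\rho2\norm{x-u}^2\qquad\text{for all }x.
  \end{equation}
  Take $y\in\dom h$ and $t\in(0,1)$, and let $u_t$ minimize $F(\cdot,(1-t)z+ty)$. By maximality of $z$, concavity and~\eqref{eq:growth},
  \begin{equation*}
    \omega(z)\ge F(u_t,(1-t)z+ty)\ge(1-t)\big(\omega(z)+\tfrac\rho2\norm{u_t-u}^2\big)+tF(u_t,y).
  \end{equation*}
  So $F(u_t,y)\le\omega(z)$, and $u_t\to u$ as $t\downarrow0$ because $F(u_t,y)\ge\omega(y)$. Lower semicontinuity gives $F(u,y)\le\omega(z)$ for every $y$, that is, $\psi(u)+\rho\norm{u-a}^2\le\omega(z)$. Inserting this in~\eqref{eq:growth} gives~\eqref{eq:saddle} with $u$ in place of $\hat a$. Since $\psi\ge\Psi(\cdot,z)$, that inequality also shows $u=\hat a$.
\end{proof}

\subsection{Deterministic and stochastic setting}

\begin{theorem}\label{thm:main}
  Let Assumptions~\ref{ass:oracle} and~\ref{ass:concave} hold. Run Algorithm~\ref{alg} with $\eta_y\le1/(2\ell)$, or with $\eta_y\le1/\ell$ if $\sigma=0$.
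  \begin{enumerate}
    \item[(i)] For every positive integer $B$ and every multiple $K$ of $B$,
    \begin{multline}\label{eq:main}
      \min_{1\le k\le K}\E\norm{\nabla\psi_\lambda(x_k)}^2\\
      \le\frac{2\Delta^*}{\eta_xK}+\frac{2\rho D^2}{\eta_yB}+4\rho\eta_y\sigma^2
      +4\rho(1+\rho\eta_xB^2)\Big(\frac{\Delta^*}K+4\eta_xG^2\Big).
    \end{multline}
    \item[(ii)] If $0<\epsilon\le G$ and
    \begin{equation}\label{eq:steps}
      \eta_y\le\frac{\epsilon^2}{\rho\sigma^2},\qquad
      \eta_x\le\min\Big\{\frac{\epsilon^2}{\rho G^2},\ \frac{\epsilon^3\eta_y}{\rho^2GD^2}\Big\},
    \end{equation}
    then $\min_{1\le k\le K}\E\norm{\nabla\psi_\lambda(x_k)}\le11\epsilon$ for every $K\ge3\Delta^*/(\eta_x\epsilon^2)$.
  \end{enumerate}
\end{theorem}

Apply (ii) with $\epsilon/11$ and the largest admissible step sizes. The number of gradient evaluations needed for $\epsilon$-stationarity in expectation is then
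\begin{equation}\label{eq:rate}
  \mathcal O\left(\frac{\Delta^*\rho G^2}{\epsilon^4}+\frac{\Delta^*\rho^2\ell GD^2}{\epsilon^5}+\frac{\Delta^*\rho^3\sigma^2GD^2}{\epsilon^7}\right).
\end{equation}

The proof starts from the usual inequality for one step of each player. We use the abbreviation
\begin{equation*}
  e_k:=\psi(x_k)-\psi(x_{k+1})+2\eta_xG^2 .
\end{equation*}

\begin{lemma}\label{lem:step}
  Let $k\ge m\ge0$, condition on the run up to $x_m$, and fix $u\in\dom f$ and $z\in\dom h$. Then
  \begin{align}
    \E_m[\Psi(x_k,y_k)-\Psi(u,y_k)]&\le\E_m\Big[\frac{\norm{x_k-u}^2-\norm{x_{k+1}-u}^2}{2\eta_x}+\frac\rho2\norm{x_k-u}^2+e_k\Big],\label{eq:x}\\
    \intertext{and, if $m\ge1$,}
    \E_m[\Psi(x_k,z)-\Psi(x_k,y_k)]&\le\E_m\Big[\frac{\norm{y_{k-1}-z}^2-\norm{y_k-z}^2}{2\eta_y}\Big]+\eta_y\sigma^2.\label{eq:y}
  \end{align}
\end{lemma}

\begin{proof}
  Let $s=x_{k+1}-x_k$. Since $\phi$ is $L$-Lipschitz, $f(x_k)-f(x_{k+1})\le\psi(x_k)-\psi(x_{k+1})+L\norm s$. Adding~\eqref{eq:prox} for $f$ and~\eqref{eq:weak} for $\Phi(\cdot,y_k)$ gives~\eqref{eq:x} without expectations, with the term $2\eta_xG^2$ in $e_k$ replaced by
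  \begin{equation*}
    \ip{\bar g_k-g_k}{x_k-u}+(L+\norm{g_k})\norm s-\frac{\norm s^2}{2\eta_x}
    \le\ip{\bar g_k-g_k}{x_k-u}+\eta_x(L^2+\norm{g_k}^2).
  \end{equation*}
  The inner product has mean zero, and the last term has mean at most $2\eta_xG^2$.

  Next let $b=y_k-y_{k-1}$, $\bar v=\nabla_y\Phi(x_k,y_{k-1})$ and $\nu=v_{k-1}-\bar v$. Concavity and smoothness give $\Phi(x_k,z)-\Phi(x_k,y_k)\le\ip{\bar v}{z-y_k}+\frac\ell2\norm b^2$. Adding~\eqref{eq:prox} for $h$ gives~\eqref{eq:y} without expectations, with $\eta_y\sigma^2$ replaced by
  \begin{equation*}
    \ip{\nu}{y_{k-1}-z}+\ip\nu b-\Big(\frac1{2\eta_y}-\frac\ell2\Big)\norm b^2\le\ip{\nu}{y_{k-1}-z}+\eta_y\norm\nu^2 .
  \end{equation*}
  Here we used $\eta_y\le1/(2\ell)$, or $\nu=0$ and $\eta_y\le1/\ell$. The remaining inner product has mean zero, because $v_{k-1}$ is drawn after $x_m$ is computed.
\end{proof}

All expectations here are finite. Indeed, the iterates are square integrable because proximal maps are nonexpansive, and the pathwise form of~\eqref{eq:x} at $u=x_k$ gives $\inf\psi\le\psi(x_{k+1})\le\psi(x_k)+\eta_x(L^2+\norm{g_k}^2)$.

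Taking $m=k$ and $u=x_k$ in~\eqref{eq:x}, and telescoping the definition of $e_k$, we obtain
\begin{equation}\label{eq:path}
  \E\norm{x_{k+1}-x_k}^2\le2\eta_x\E e_k,\qquad \sum_{k=0}^K\E e_k\le\Delta^*+4K\eta_xG^2 .
\end{equation}
In particular $\E e_k\ge0$. Since $\psi_\lambda(x_1)\le\psi(x_0)+\rho\norm{x_1-x_0}^2$, we also have
\begin{equation}\label{eq:start}
  \E[\psi_\lambda(x_1)-\psi_\lambda(x_{K+1})]\le\Delta^*+2\rho\eta_x\E e_0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  (i) Let $m\ge1$ and condition on the run up to $x_m$. Take $u=\hat x_m$, and take $z$ from Proposition~\ref{prop:saddle} with $a=x_m$. For $k\ge m$, add~\eqref{eq:x} and~\eqref{eq:y}. On the left we get $\Psi(x_k,z)-\Psi(u,y_k)\ge\Psi(x_k,z)-\psi(u)$, to which~\eqref{eq:saddle} applies. The terms $\frac\rho2\norm{x_k-u}^2$ cancel, leaving
  \begin{equation}\label{eq:key}
    \frac{\norm{\nabla\psi_\lambda(x_m)}^2}{4\rho}=\rho\norm{x_m-u}^2\le\E_m\big[V_k-V_{k+1}+\rho\norm{x_k-x_m}^2+e_k\big]+\eta_y\sigma^2,
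  \end{equation}
  where $V_k:=\frac1{2\eta_x}\norm{x_k-u}^2+\frac1{2\eta_y}\norm{y_{k-1}-z}^2$.

  Sum~\eqref{eq:key} over $I=\{m,\dots,m+B-1\}$. By~\eqref{eq:envelope},
  \begin{equation*}
    V_m-V_{m+B}\le\frac{\psi_\lambda(x_m)-\psi_\lambda(x_{m+B})}{2\rho\eta_x}+\frac{D^2}{2\eta_y}.
  \end{equation*}
  This removes $z$, so we may take total expectations without choosing $z$ measurably. Cauchy--Schwarz and~\eqref{eq:path} give $\E\norm{x_k-x_m}^2\le2\eta_x(k-m)\sum_{j\in I}\E e_j$ for $k\in I$. Therefore
  \begin{equation*}
    \frac B{4\rho}\E\norm{\nabla\psi_\lambda(x_m)}^2\le\frac{\E[\psi_\lambda(x_m)-\psi_\lambda(x_{m+B})]}{2\rho\eta_x}+\frac{D^2}{2\eta_y}+B\eta_y\sigma^2+(1+\rho\eta_xB^2)\sum_{j\in I}\E e_j .
  \end{equation*}
  Sum over $m=1,B+1,\dots,K-B+1$, use~\eqref{eq:start} and then~\eqref{eq:path}, and multiply by $4\rho/K$. This gives~\eqref{eq:main}.

  (ii) If $\rho\Delta^*\le\epsilon^2$, then~\eqref{eq:sandwich} and $\E e_0\ge0$ already give $\E\norm{\nabla\psi_\lambda(x_1)}^2\le4\rho(\Delta^*+2\eta_xG^2)\le12\epsilon^2$. Otherwise let
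  \begin{equation*}
    B=\lfloor\rho D^2/(\eta_y\epsilon^2)\rfloor+1,\qquad T=\Delta^*/(\eta_x\epsilon^2).
  \end{equation*}
  By~\eqref{eq:steps} we have $\rho\eta_xB\le2\epsilon/G\le2$. Hence $B\le2T$, and some multiple $K'$ of $B$ lies in $[T,3T]$. Since $\Delta^*/K'\le\eta_x\epsilon^2\le\eta_xG^2$, the four terms in~\eqref{eq:main} for $K'$ are at most $2\epsilon^2$, $2\epsilon^2$, $4\epsilon^2$ and $100\epsilon^2$. Their sum is below $(11\epsilon)^2$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{The step sizes of Bo\c{t} and B\"ohm}

For small $\epsilon$, the bound~\eqref{eq:rate} improves on those of~\cite{bb}. We now check that the particular step sizes chosen there are covered too, for every $\epsilon>0$. As in~\cite{bb}, let $f$ be $L_f$-Lipschitz on its domain, with $L_f=0$ for an indicator function. Put $\Lambda:=L+L_f+\sigma$. The deterministic and the stochastic step sizes are, respectively,
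\begin{align*}
  \eta_y&=\frac1\ell, &
  \eta_x&=\min\Big\{\frac{\epsilon^2}{\rho L^2},\frac{\epsilon^4}{\rho^2\Lambda^2D^2\ell}\Big\},\\
  \eta_y&=\min\Big\{\frac1{2\ell},\frac{\epsilon^2}{\rho\sigma^2}\Big\}, &
  \eta_x&=\min\Big\{\frac{\epsilon^2}{\rho G^2},\frac{\epsilon^4}{\rho^2L\Lambda D^2\ell},\frac{\epsilon^6}{\rho^3L\Lambda D^2\sigma^2}\Big\}.
\end{align*}

\begin{corollary}[{\cite[Theorems~3.1 and~3.2]{bb}}]\label{cor:bb}
  Under Assumptions~\ref{ass:oracle} and~\ref{ass:concave}, these step sizes give $\min_{1\le k\le K}\E\norm{\nabla\psi_\lambda(x_k)}\le11\epsilon$ whenever $K\ge3\Delta^*N$, where
  \begin{equation*}
    N:=\frac{\rho\Lambda^2}{\epsilon^4}\max\Big\{1,\frac{\rho\ell D^2}{\epsilon^2},\frac{\rho^2D^2\sigma^2}{\epsilon^4}\Big\}.
  \end{equation*}
\end{corollary}

\begin{proof}
  Both choices satisfy $1/(\eta_x\epsilon^2)\le N$ and $\eta_x\le2\epsilon^4\eta_y/(\rho^2LGD^2)$. For $\epsilon\le L/2$ they therefore satisfy~\eqref{eq:steps}, and Theorem~\ref{thm:main}(ii) applies.

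  For $\epsilon>L/2$ the tolerance is so coarse that the ascent step is not needed. Let $r_k=\norm{x_k-\hat x_k}$. Taking $x=a=x_k$ in~\eqref{eq:saddle} shows $\psi(x_k)-\psi(\hat x_k)\ge\frac32\rho r_k^2$. As $\psi$ is $\Lambda$-Lipschitz on its domain, $\norm{\nabla\psi_\lambda(x_k)}=2\rho r_k\le\frac43\Lambda$. We may thus assume $\epsilon\le\Lambda$, so that $\rho/\epsilon^2\le N$.

  Now use~\eqref{eq:x} with $m=k$ and $u=\hat x_k$. Since $\Psi(\cdot,y_k)-\psi$ is $2L$-Lipschitz on $\dom f$, the left side is at least $\frac32\rho r_k^2-2Lr_k\ge\rho r_k^2-2L^2/\rho$. Summing over $1\le k\le K$ with~\eqref{eq:envelope}, \eqref{eq:start} and~\eqref{eq:path} gives
  \begin{equation*}
    \min_{1\le k\le K}\E\norm{\nabla\psi_\lambda(x_k)}^2\le\frac{4\Delta^*}{\eta_xK}+\frac{8\rho\Delta^*}K+32\rho\eta_xG^2+16L^2\le100\epsilon^2.\qedhere
  \end{equation*}
\end{proof}

Accuracy exactly $\epsilon$ is obtained by using $\epsilon/11$ in the step sizes. Such a rescaling by an absolute constant is also implicit in~\cite{bb}, whose final deterministic estimate contains the term $14\epsilon^2$. The additional summand $\rho(\psi(x_0)-\Psi(x_0,y_0))/\epsilon^2$ in the bounds of~\cite{bb} is not needed here.\footnote{The stochastic bound printed in~\cite{bb} has an extra factor $L$ in the middle entry of the maximum. It matches neither the step sizes nor the deterministic bound there, and we read it as a misprint. For small $\epsilon$, \eqref{eq:rate} is smaller under either reading.}

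\subsection{Saddle point vs best response}

The proof in~\cite{bb} first derives a descent inequality for $\psi_\lambda$ whose error is the gap $\psi(x_k)-\Psi(x_k,y_k)$. To do so it rewrites $\hat x_k$ as a proximal point of $f$, using subgradients of $\phi$. It then bounds the gap by transferring a best response from $x_m$ to $x_k$, and sums these bounds over blocks. Inequality~\eqref{eq:key} replaces this chain, and only the summation over blocks remains.

The choice of comparison point also explains the better rate. A best response to $x_m$ can lose an amount of order $L\norm{x_k-x_m}$ at $x_k$, whereas the point $z$ costs only $\rho\norm{x_k-x_m}^2$. The error per step must be $\mathcal O(\epsilon^2)$, so within a block $x_k$ may now move a distance of order $\epsilon$ rather than $\epsilon^2$.

\section{Nonconvex-strongly concave objective}
\label{sec:strong}

For completeness we also prove~\cite[Theorems~4.1 and~4.2]{bb}. The strategy, to track the unique best response $y^*(x)$, is that of~\cite{ljj20,bb}. Here $y_0\in\R^n$ may be arbitrary, and Assumption~\ref{ass:concave} is replaced by the following.

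\begin{assumption}\label{ass:strong}
  The gradient $\nabla\Phi$ is $\ell$-Lipschitz and $\Phi$ is concave in $y$. For some $\mu>0$, either every $\Phi(x,\cdot)$ is $\mu$-strongly concave or $h$ is $\mu$-strongly convex.
\end{assumption}

Put $\kappa:=\max\{\ell/\mu,1\}$ and $q:=\kappa/(\kappa+1)$.

\subsection{Properties of the max function}

\begin{proposition}\label{prop:strong}
  Under Assumption~\ref{ass:strong}, the map $y^*$ is $(\kappa+1)$-Lipschitz. The function $\phi$ has the $(\kappa+2)\ell$-Lipschitz gradient $\nabla\phi(x)=\nabla_x\Phi(x,y^*(x))$.
\end{proposition}

\begin{proof}
  The maps $y\mapsto y+\nabla_y\Phi(x,y)/\ell$ and $\prox_{h/\ell}$ are nonexpansive. Depending on the case in Assumption~\ref{ass:strong}, the first is $(1-\mu/\ell)$-Lipschitz or the second is $(1+\mu/\ell)^{-1}$-Lipschitz. Either way the product of the two constants is at most $q$. Their composition has the fixed point $y^*(x)$ and is $1$-Lipschitz in $x$. Hence
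  \begin{equation*}
    \norm{y^*(x)-y^*(x')}\le q\norm{y^*(x)-y^*(x')}+\norm{x-x'},
  \end{equation*}
  which is the first claim. The difference $\phi(x')-\phi(x)$ lies between the values of $\Phi(x',y)-\Phi(x,y)$ at $y=y^*(x)$ and at $y=y^*(x')$. Both equal $\ip{\nabla_x\Phi(x,y^*(x))}{x'-x}+\mathcal O(\norm{x'-x}^2)$. This gives the gradient, and its Lipschitz constant follows from the first claim.
\end{proof}

\subsection{Deterministic and stochastic setting}

We allow minibatches of size $M$, which replace the variance bound $\sigma^2$ by $\tau:=\sigma^2/M$. Let $\delta_k:=\E\norm{y_k-y^*(x_k)}^2$.

\begin{theorem}\label{thm:strong}
  Let Assumptions~\ref{ass:oracle} and~\ref{ass:strong} hold, with $\eta_y=1/\ell$ and $\eta_x\le1/(3(\kappa+1)^2\ell)$. Then, with an absolute constant,
  \begin{equation*}
    \frac1K\sum_{k=1}^K\E\dist\big(-\nabla\phi(x_k),\partial f(x_k)\big)^2
    =\mathcal O\Big(\frac{\Delta^*}{\eta_xK}+\frac{\kappa\ell^2\delta_0}K+\kappa\tau\Big).
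  \end{equation*}
\end{theorem}

For $\eta_x$ of order $1/(\kappa^2\ell)$, accuracy $\epsilon$ thus takes $\mathcal O(\kappa\ell\epsilon^{-2}\max\{\kappa\Delta^*,\ell\delta_0\})$ iterations with batches of size $\mathcal O(\lceil\kappa\sigma^2\epsilon^{-2}\rceil)$, or size one if $\sigma=0$. These are the bounds of~\cite{bb}.

\begin{proof}
  Put $p_k=(x_{k+1}-x_k)/\eta_x$ and $w_k=g_k-\nabla\phi(x_k)$. Let $P=\sum_{k<K}\E\norm{p_k}^2$ and $W=\sum_{k<K}\E\norm{w_k}^2$, both of which are finite. Note that $(\kappa+2)\ell\eta_x\le\frac14$. Since $-p_k-g_k\in\partial f(x_{k+1})$, the distance in the statement at $x_{k+1}$ is at most $\frac54\norm{p_k}+\norm{w_k}$. It therefore suffices to bound $P$ and $W$.

  Smoothness of $\phi$ and~\eqref{eq:prox} with $w=x_k$ give
  \begin{equation*}
    \frac{\psi(x_{k+1})-\psi(x_k)}{\eta_x}\le-\tfrac78\norm{p_k}^2-\ip{w_k}{p_k}\le-\tfrac38\norm{p_k}^2+\tfrac12\norm{w_k}^2,
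  \end{equation*}
  so $P\le\frac83\Delta^*/\eta_x+\frac43W$.

  Next apply the two Lipschitz bounds from the proof of Proposition~\ref{prop:strong} to the ascent step. As the noise has mean zero, $\delta_{k+1}\le q^2\E\norm{y_k-y^*(x_{k+1})}^2+\tau/\ell^2$. Moreover,
  \begin{equation*}
    q\norm{y_k-y^*(x_{k+1})}\le q\norm{y_k-y^*(x_k)}+\kappa\eta_x\norm{p_k}\le q\norm{y_k-y^*(x_k)}+(1-q)\frac{\norm{p_k}}{3\ell}.
  \end{equation*}
  Convexity of the square yields $\ell^2\delta_{k+1}\le q\ell^2\delta_k+\frac{1-q}9\E\norm{p_k}^2+\tau$. Summing this and using $\E\norm{w_k}^2\le\ell^2\delta_k+\tau$, we obtain
  \begin{equation*}
    W\le(\kappa+1)\ell^2\delta_0+\tfrac19P+(\kappa+2)K\tau .
  \end{equation*}
  Since $\frac43\cdot\frac19<1$, the two bounds give $P+W=\mathcal O(\Delta^*/\eta_x+\kappa\ell^2\delta_0+\kappa K\tau)$.
\end{proof}

\section{Conclusion}

The convergence of alternating GDA on weakly convex-concave problems follows from the convex-concave argument, once the iterates are compared with the saddle point behind the Moreau envelope. This removes the need to track best responses and improves both rates by a factor $\epsilon$. We do not claim that the exponents $5$ and $7$ are optimal for GDA.

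\end{document}
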